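# Gaussian process regression: Exact error, efficient designs, and the price of oversmoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regression is often carried out with a correlation function of the wrong smoothness. Wang and Jing proved that an oversmoothed Matérn correlation function still recovers a Gaussian process from noisy data at the optimal $L_2$ rate, provided that the design is quasi-uniform. We remove quasi-uniformity, widen the range of admissible smoothness, and find the exact limit of the normalized error. We also prove a lower bound, with the sharp constant, that holds for every design. It follows that on equidistributed designs any finite amount of oversmoothing inflates the asymptotic squared error by a factor smaller than $4/\pi$. This number is best possible, and generalized cross-validation achieves it without knowledge of the true smoothness. For random designs with a bounded density that may vanish, and true smoothness at least the dimension, we give a necessary and sufficient condition for oversmoothing to preserve the optimal rate.

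## 1 Introduction

Gaussian process regression is a standard tool in machine learning (Rasmussen and Williams, 2006), spatial statistics (Stein, 1999) and computer experiments (Santner et al., 2003). It treats the unknown function as a realization of a Gaussian process and predicts it by a conditional mean. The predictor depends on a correlation function whose smoothness the user must guess, so one would like to know what a wrong guess costs.

Wang and Jing (2022) studied this question for noisy observations on a bounded region of $\mathbb R^d$. Let $m_0$ be the true smoothness and $m$ the imposed smoothness. Their main theorem shows that, for Matérn correlation functions with $m\ge m_0$ and quasi-uniform designs, the squared $L_2$ error is $O_{\mathbb P}(r_n)$, where
$$r_n=n^{-(2m_0-d)/(2m_0)}.$$
For $m>m_0$, their bound deteriorates as soon as two design points are close. They caution that the constant may be large when $m$ is far from $m_0$, and they leave random designs open.

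We show that the separation of the design points plays no role, and that the rate $r_n$ is attained for all $m>\max\{m_0-d/2,\ d/2\}$. We then compute the limit of the error divided by $r_n$, and compare it with the smallest error achievable by any design when the correlation function is known. After tuning, the ratio is a product of two explicit factors. The first depends only on $(m,m_0,d)$ and is always below $4/\pi\approx1.273$. The second depends on the local density of the design, and equals one exactly when that density is uniform. Table 1 compares the two papers.

| | Wang and Jing (2022) | This paper |
|---|---|---|
| Designs for oversmoothing | quasi-uniform | lower bound on local counts only |
| Smoothness giving the rate $r_n$ | $m\ge m_0$ | $m>\max\{m_0-d/2,d/2\}$ |
| Squared error | $O_{\mathbb P}(r_n)$ | exact constant |
| Lower bound | order only; needs $m_0>d$ and bounded eigenfunctions | sharp constant; every $m_0$ and every design |
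| Cost of oversmoothing | not quantified | below $4/\pi$ on equidistributed designs |
| Random designs | open | necessary and sufficient condition (bounded density, $m\ge m_0\ge d$) |
| Regularization | chosen using $m_0$ | may be chosen from the data |

*Table 1. Summary of the results.*

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 gives the upper bound, the exact error and the lower bound. Section 5 treats random designs and cross-validation, and Section 6 concludes. All proofs are in the appendices.

## 2 Related literature

We separate work in which the truth is a random process from work in which it is a fixed function.

### 2.1 Gaussian process modeling

For noiseless data, Tuo and Wang (2020) give rates under misspecification, and Kirchner and Bolin (2022) characterize asymptotically optimal prediction. For noisy data the closest work is Wang and Jing (2022). We borrow their device of splitting the spectral integral for the error into low and high frequencies.

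On a periodic grid or an infinite lattice, the Fourier transform diagonalizes the predictor, and the effect of a wrong smoothness can be computed directly (Stein, 1993, 1999). The integrals in our limit are of that classical kind. Our contribution is to prove that they govern scattered, clustered and nonuniform designs on a bounded region, and to compare them with the optimum over all designs.

Sollich (2002) derives approximate learning curves for mismatched models. Jin et al. (2022) prove rates under assumptions on eigenexpansions, and Le Gratiet and Garnier (2012) study well-specified learning curves. Lower bounds for arbitrary noisy designs appear in Plaskota (1996) and Ritter (2000). Ours has the form of the bound of Opper and Vivarelli (1999), which concerns an average over random designs. We average over the prediction point instead, so the bound applies to each design.

### 2.2 Deterministic function reconstruction

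**Kernel ridge regression.** Rates under misspecification are given by Fischer and Steinwart (2020), and for Gaussian kernels by Lin and Reimherr (2025). Tuo and Zou (2024) study the bias and variance of linear functionals. Sanz-Alonso (2026) obtains two-sided risk bounds for quasi-uniform designs on a torus. These bounds hold up to constant factors. Ma et al. (2023) show that a one-sided bound on the density ratio suffices for optimal rates under covariate shift, and our Theorem 1 has a similar message for fixed designs.

**Smoothing splines.** The idea that a penalized estimator acts locally as a convolution, with a bandwidth determined by the design density, is due to Silverman (1984). Lemma 3 is a multivariate form of this idea that needs only weak local convergence of the design. Generalized cross-validation is due to Craven and Wahba (1979), and our analysis of it follows the strategy of Li (1986).

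## 3 Preliminaries

### 3.1 Problem settings

We observe
$$y_i=Z(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
at points $x_i\in\Omega\subset\mathbb R^d$, which may repeat. The process $Z$ is centered, stationary and Gaussian with covariance function $\Psi$. We absorb the process variance into $\Psi$. Given an imposed correlation function $\Phi$ and a regularization parameter $\mu>0$, the predictor is
$$\hat f(x)=r(x)^T(R+\mu I)^{-1}Y,\tag{1}$$
where $r(x)=(\Phi(x-x_i))_i$, $R=(\Phi(x_i-x_j))_{ij}$ and $Y=(y_i)_i$. Taking $\Phi=\Psi$ and $\mu=\operatorname{Var}\epsilon_1$ gives the best linear predictor.

### 3.2 Notation and conditions

We write $\|\cdot\|$ for the $L_2(\Omega)$ norm, $|\Omega|$ for the volume of $\Omega$, and $P_n$ for the empirical distribution of the design. Set
$$\mathcal Fg(\omega)=\int g(x)e^{-i\omega\cdot x}dx,\qquad d\bar\omega=(2\pi)^{-d}d\omega,\qquad \kappa_d=(2\pi)^{-d}|B(0,1)|,$$
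and let $\psi=\mathcal F\Psi$, $\varphi=\mathcal F\Phi$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants independent of $n$ and $\mu$. The following conditions are assumed throughout, except that Theorem 1 does not need (C3).

- **(C1)** $\Omega$ is the closure of a bounded Lipschitz domain. In particular, $|\Omega\cap B(x,r)|\gtrsim r^d$ for $x\in\Omega$ and $r\le1$.
- **(C2)** $\psi(\omega)\asymp(1+|\omega|)^{-2m_0}$ and $\varphi(\omega)\asymp(1+|\omega|)^{-2m}$, with $m_0,m>d/2$.
- **(C3)** $|\omega|^{2m_0}\psi(\omega)\to a_0$ and $|\omega|^{2m}\varphi(\omega)\to a$ as $|\omega|\to\infty$.
- **(C4)** The $\epsilon_i$ are i.i.d., centered, sub-Gaussian and independent of $Z$, with variance $\sigma^2>0$.

All Matérn correlation functions satisfy (C2) and (C3). Put
$$\nu=m_0-\frac d2,\qquad \alpha=\frac d{2m_0},\qquad h_n^*=n^{-1/(2m_0)},$$
so that $r_n=(h_n^*)^{2\nu}=n^{\alpha-1}$. We parametrize the regularization by a *bandwidth* $h$:
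$$\mu=na h^{2m},$$
with $a=1$ if (C3) is not assumed. We denote (1) by $\hat f_h$, and its risk for the given design by $\mathcal R_n(h)=\mathbb E\|Z-\hat f_h\|^2$. A *sampling scheme* is a sequence of designs.

**Definition 1.** Fix $c_0>0$. A design is *$\delta$-dense* if $P_n(B(x,r))\ge c_0r^d$ for all $x\in\Omega$ and $\delta\le r\le1$.

**Definition 2.** A sampling scheme has *local density* $p:\Omega\to[0,\infty)$ if, for every $\phi\in C_c(\mathbb R^d)$,
$$\frac1{n(h_n^*)^d}\sum_{i=1}^n\phi\Big(\frac{x_i-x}{h_n^*}\Big)\longrightarrow p(x)\int\phi$$
in measure as a function of $x\in\Omega$. It is *equidistributed* if $p\equiv1/|\Omega|$.

By Fatou's lemma, a local density satisfies $\int_\Omega p\le1$.

**Example 1 (Fixed designs).** If the fill distance is $O(n^{-1/d})$, as Wang and Jing assume throughout, a comparison of volumes shows that the design is $\delta$-dense with $\delta\asymp n^{-1/d}$. Regular grids are equidistributed.

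**Example 2 (Random designs).** Let the $x_i$ be i.i.d. from a distribution $P$ on $\Omega$, independently of $Z$ and the noise. Let $p$ be the density of the absolutely continuous part of $P$. Almost surely the scheme has local density $p$. Indeed, Lebesgue's differentiation theorem gives convergence of the means at almost every $x$, and Bernstein's inequality with the Borel–Cantelli lemma controls the fluctuations. If $p$ is bounded away from zero, Chernoff's bound also shows that the designs are eventually $\delta_n$-dense with $\delta_n\asymp(\log n/n)^{1/d}$. Atoms in $P$ are allowed.

## 4 Exact error of misspecified Gaussian process regression

We begin with a finite-sample bound, proved in Appendix B.

**Theorem 1 (No separation is needed).** *Let the design be $\delta$-dense, and let $\delta\lesssim h\le1$. For every $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\|Z-\hat f_h\|^2\le Ct\Big(\beta(h)+\frac1{nh^d}\Big),\qquad \beta(h)=\begin{cases}h^{2\min(m,\nu)},&m\ne\nu,\\ h^{2\nu}\log(e/h),&m=\nu.\end{cases}$$
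*Here $C$ does not depend on $n$, $h$ or $t$, and depends on the design only through $c_0$ and the bound on $\delta/h$. In particular, if $m>\nu$ and $h\asymp h_n^*$, the squared error is $O_{\mathbb P}(r_n)$.*

**Remark 1.** For $m\ge m_0$, the bound of Wang and Jing has $(nq^d)^{m_0/m-1}h^{2\nu}$ in place of $\beta(h)$, where $q\lesssim n^{-1/d}$ is the separation radius. For $m<m_0$ it has $h^{2m-d}$. Theorem 1 improves both.

The constant is expressed through the function
$$L(u)=\Gamma(1+u)\Gamma(2-u)=\frac{\pi u(1-u)}{\sin\pi u},\qquad 0<u<1.$$
For a local density $p$ and $\tau>0$, define
$$\mathsf B(\tau)=\kappa_da_0\frac d{2\nu}L\Big(\frac\nu m\Big)\tau^{2\nu}\int_\Omega p^{-\nu/m},\qquad \mathsf V(\tau)=\kappa_d\sigma^2L\Big(\frac d{2m}\Big)\tau^{-d}\int_\Omega p^{d/(2m)-1}.$$
The next theorem is proved in Appendix C.

**Theorem 2 (Exact error).** *Let $m>\nu$. Suppose that the sampling scheme has local density $p$, and that its designs are $\delta_n$-dense with $\delta_n\lesssim h_n^*$. If $h/h_n^*\to\tau\in(0,\infty)$, then*
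$$\mathcal R_n(h)/r_n\longrightarrow\mathsf B(\tau)+\mathsf V(\tau),\tag{2}$$
*and $\|Z-\hat f_h\|^2/r_n$ converges in probability to the same limit.*

To judge this limit we need the smallest possible constant. It is given by the following theorem, proved in Appendix D.

**Theorem 3 (Lower bound and efficient designs).** *For every $n$, every design and every predictor $\tilde f$ that is linear in $Y$,*
$$\mathbb E\|Z-\tilde f\|^2\ge\mathcal R_n^*:=|\Omega|\int\frac{\psi(\omega)}{1+n\psi(\omega)/(|\Omega|\sigma^2)}\,d\bar\omega.\tag{3}$$
*For Gaussian noise, (3) holds for every predictor. Moreover,*
$$\mathcal R_n^*/r_n\longrightarrow C_*:=\kappa_d\frac{\pi\alpha}{\sin\pi\alpha}\,a_0^\alpha\,\sigma^{2-2\alpha}\,|\Omega|^{2-\alpha}.$$
*If the best linear predictor has risk $(1+o(1))\mathcal R_n^*$ along a sampling scheme, then the scheme is equidistributed. The converse holds when the designs are $\delta_n$-dense with $\delta_n\lesssim h_n^*$.*

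Thus $C_*r_n$ is asymptotically the least risk available to someone who knows $\Psi$ and may choose the design. Comparing it with (2) gives the following corollary, proved in Appendix E.

**Corollary 1 (The price of oversmoothing).** *Let $m$ and the sampling scheme be as in Theorem 2. Then*
$$\frac{\inf_{h>0}\mathcal R_n(h)}{\mathcal R_n^*}\longrightarrow\Lambda_m\,D_m(p),$$
*where*
$$\Lambda_m=\frac{L(\nu/m)^\alpha L(d/(2m))^{1-\alpha}}{L(\alpha)},\qquad D_m(p)=|\Omega|^{\alpha-2}\Big(\int_\Omega p^{-\nu/m}\Big)^\alpha\Big(\int_\Omega p^{d/(2m)-1}\Big)^{1-\alpha}.$$
*These factors have the following properties.*

1. *We have $1\le\Lambda_m<1/L(\alpha)\le4/\pi$, and $\Lambda_m\to1/L(\alpha)$ as $m\to\infty$. This limit equals $4/\pi$ when $m_0=d$.*
2. *We have $D_m(p)\ge D_{m_0}(p)\ge1$, and $D_m(p)=1$ if and only if the scheme is equidistributed.*

**Example 3.** Let $Z$ be an Ornstein–Uhlenbeck process on an interval, so that $d=m_0=1$. Imposing the Matérn-$3/2$ correlation function costs the factor $\Lambda_2=3\sqrt2/4\approx1.061$. Imposing Matérn-$5/2$ costs $\Lambda_3=10/9$.

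**Remark 2.** Clusters cost no more than the observations they waste. If half of the observations are taken at one point and the rest on a grid, then $p=1/(2|\Omega|)$ and $D_m(p)=2^{1-\alpha}$. This is exactly the cost of halving $n$.

Quasi-uniformity, on the other hand, does not ensure efficiency. On the unit cube, use one grid spacing on a slab of volume $\varepsilon^{1-\alpha}$ and another elsewhere, so that $p=\varepsilon$ on the slab. Each such scheme can be made quasi-uniform. Yet for $m>m_0$, the ratio $D_m(p)/D_{m_0}(p)$ tends to infinity as $\varepsilon\to0$.

## 5 Random designs and data-driven regularization

### 5.1 When oversmoothing loses the optimal rate

By Example 2, Theorems 1 and 2 cover random designs whose density is bounded away from zero. If the density may vanish, the integral in $\mathsf V$ can diverge. The next theorem, proved in Appendix F, shows that this is the exact obstruction. Risks are conditional on the design.

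**Theorem 4 (Vanishing densities).** *Let $m>\nu$, and put $I_m(p)=\int_\Omega p^{d/(2m)-1}\in(0,\infty]$.*

1. *If a sampling scheme has local density $p$ with $I_m(p)=\infty$, then $\inf_{h>0}\mathcal R_n(h)/r_n\to\infty$.*
2. *Let the design points be i.i.d. with a bounded density $p$ such that $I_m(p)<\infty$. Suppose that $m\ge m_0$ and $2m_0>d(2-d/(2m))$. If $h/h_n^*\to\tau\in(0,\infty)$, then (2) holds almost surely, with a finite limit.*

The inequality in part 2 holds for every $m$ when $m_0\ge d$, and it always holds when $m=m_0$. Hence, for a bounded density and $m\ge m_0\ge d$, *some regularization parameter gives the optimal rate if and only if $I_m(p)<\infty$*. No continuity of $p$ is required.

**Example 4.** In Example 3, draw the design from the Beta$(5/2,5/2)$ distribution on $[0,1]$. Then $I_1(p)<\infty$ and $I_2(p)=\infty$. The true correlation function attains the rate $n^{-1/2}$, while Matérn-$3/2$ misses it for every sequence of regularization parameters.

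### 5.2 Generalized cross-validation

The best bandwidth depends on $m_0$, $a_0$ and $\sigma^2$, but none of these needs to be known. Let $H=R(R+\mu I)^{-1}$, and let $\hat h$ minimize
$$\mathrm{GCV}(h)=\frac{n^{-1}|(I-H)Y|^2}{(1-n^{-1}\operatorname{tr}H)^2}\qquad\text{over}\qquad n^{-1/d}\log^2n\le h\le1.$$

**Theorem 5 (Adaptation with the exact constant).** *Let $m>\nu$. Suppose that the sampling scheme is equidistributed, and that its designs are $\delta_n$-dense with $\delta_n\lesssim(\log n/n)^{1/d}$. Then*
$$\frac{\|Z-\hat f_{\hat h}\|^2}{\mathcal R_n^*}\longrightarrow\Lambda_m<\frac4\pi\qquad\text{in probability.}$$

The proof is in Appendix G. Grids satisfy the assumptions for every $m_0$, and so do uniform random designs, almost surely.

## 6 Conclusions and discussion

With noisy observations and an evenly spread design, a smooth Matérn correlation function tuned by cross-validation loses at most a factor $4/\pi$ in asymptotic squared error. The comparison is with the best linear predictor on the best design. Nearly coincident design points are harmless. Thinly sampled regions are not: they increase the cost of oversmoothing and can destroy the rate.

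Some questions are not settled here. Our limits are taken with $m$ fixed, and we do not bound how large $n$ must be as a function of $m$. For $m\le\nu$ we prove only an upper bound. We also do not treat densities that are both unbounded and not bounded away from zero, or vanishing densities outside the range of Theorem 4(2), beyond the necessary condition in Theorem 4(1).

## Appendix A. Reproducing kernel Hilbert space and notation

The reproducing kernel Hilbert space of $\Phi$ is $\mathcal N=H^m(\mathbb R^d)$, with the equivalent norm $\|g\|_\Phi^2=\int|\mathcal Fg|^2\varphi^{-1}d\bar\omega$. Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ denote the empirical inner product and norm. Put $\lambda=\mu/n=ah^{2m}$ and
$$Q(f,g)=\langle f,g\rangle_n+\lambda\langle f,g\rangle_\Phi,\qquad Q(g)=Q(g,g).$$

For $v\in\mathbb R^n$, let $Sv=r(\cdot)^T(R+\mu I)^{-1}v$, so that $\hat f_h=SY$. The values of $Sv$ on the design are $Hv$. We apply $S$ to a function through its values on the design, and to complex functions by linearity.

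The normal equations say that $Q(Sv,g)=\langle v,g\rangle_n$ for all $g\in\mathcal N$. Hence $Q(f-Sf,g)=\lambda\langle f,g\rangle_\Phi$ for $f,g\in\mathcal N$, and
$$Q(Sv)=\frac1nv^THv\le\|v\|_n^2,\qquad Q(f-Sf)\le\lambda\|f\|_\Phi^2.\tag{4}$$
It also follows that
$$G_x=\lambda^{-1}\big(\Phi(\cdot-x)-S\Phi(\cdot-x)\big)\tag{5}$$
satisfies $Q(G_x,g)=g(x)$. Therefore $Sv(x)=\langle v,G_x\rangle_n$ and $H_{ij}=G_{x_i}(x_j)/n$.

With $e_\xi(x)=e^{i\xi\cdot x}$ and $A\subset\mathbb R^d$, define
$$k_n(x)=h^dG_x(x)=h^d\sup_{g\neq0}\frac{g(x)^2}{Q(g)},\qquad v_n(x)=h^d\|G_x\|_n^2\le k_n(x),$$
$$b_n(x;A)=h^{-2\nu}\int_{h\xi\in A}|e_\xi(x)-Se_\xi(x)|^2\psi(\xi)\,d\bar\xi.$$
The spectral representation of $Z$ gives
$$\mathbb E\big(Z(x)-\hat f_h(x)\big)^2=h^{2\nu}b_n(x;\mathbb R^d)+\frac{\sigma^2}{nh^d}v_n(x).\tag{6}$$

We use two published facts about Sobolev spaces. The first is the sampling inequality of Arcangéli et al. (2007, Theorem 4.1). There is $\delta_0>0$ such that every finite $X\subset\Omega$ with fill distance at most $\delta\le\delta_0$ satisfies
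$$\|g\|^2\lesssim\delta^d\sum_{z\in X}g(z)^2+\delta^{2m}\|g\|_{H^m(\Omega)}^2.\tag{7}$$
The second is the Bramble–Hilbert lemma of real order (Dupont and Scott, 1980). For a ball $B$ and $g\in\mathcal N$, some polynomial $q$ of degree less than $m$ satisfies
$$\|g-q\|_{L_\infty(B)}+\|g-q\|_{H^m(B)}\le C_B|g|_m,\qquad |g|_m^2:=\int|\omega|^{2m}|\mathcal Fg|^2d\bar\omega.\tag{8}$$

## Appendix B. Proof of Theorem 1

**Lemma 1.** *If the design is $\delta$-dense and $\delta\lesssim h\le1$, then $\|g\|^2\lesssim Q(g)$ for $g\in\mathcal N$. Moreover, $\sup_\Omega k_n\lesssim1$ and $\operatorname{tr}H\lesssim h^{-d}$.*

*Proof.* If $3\delta>\min(\delta_0,1)$, then $\lambda\gtrsim1$ and the first claim is immediate. Otherwise take a maximal subset of $\Omega$ whose points are more than $2\delta$ apart. The balls of radius $\delta$ around these points are disjoint. In each ball select a design point at which $|g|$ is least. The selected set $X$ has fill distance at most $3\delta$, and $\delta^d\sum_Xg^2\le c_0^{-1}\|g\|_n^2$. Now (7) gives the first claim.

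The Gagliardo–Nirenberg inequality then gives
$$\|g\|_{L_\infty(\Omega)}^2\lesssim\|g\|^{2-d/m}\|g\|_{H^m(\Omega)}^{d/m}\lesssim h^{-d}Q(g).$$
Thus $k_n\lesssim1$ on $\Omega$, and $\operatorname{tr}H=h^{-d}\int k_n\,dP_n\lesssim h^{-d}$. ∎

**Lemma 2.** *Let $h\le1$ and $w(\xi)=\min\{1,h(1+|\xi|)\}^{2m}$. For every design,*
$$\|e_\xi-Se_\xi\|_n^2+\lambda\|Se_\xi\|_\Phi^2\lesssim w(\xi).$$
*Under the assumptions of Lemma 1, also $\|e_\xi-Se_\xi\|^2\lesssim w(\xi)$.*

*Proof.* By (4), $Q(Se_\xi)\le1$. This bounds each quantity by a constant, using Lemma 1 for the $L_2(\Omega)$ norm. Next fix $\chi\in C_c^\infty$ equal to one on $\Omega$, and let $f=\chi e_\xi$. Then $Sf=Se_\xi$ and $\lambda\|f\|_\Phi^2\lesssim(h(1+|\xi|))^{2m}$. The second part of (4), with Lemma 1, gives the remaining bounds. ∎

We now prove the theorem. Write $Z-\hat f_h=(Z-SZ)-S\epsilon$. The two lemmas give
$$\mathbb E\|Z-SZ\|^2\lesssim\int w(\xi)(1+|\xi|)^{-2m_0}d\xi\lesssim\beta(h),\qquad \|S\epsilon\|^2\lesssim\frac1n\epsilon^TH\epsilon.$$

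Hsu et al. (2012) show that, if $\mathbb Ee^{u\cdot\zeta}\le e^{\varsigma^2|u|^2/2}$ for all $u$ and $M$ is positive semidefinite, then
$$\zeta^TM\zeta\le\varsigma^2\big(\operatorname{tr}M+2\sqrt{t\operatorname{tr}M^2}+2t\|M\|_{\rm op}\big)$$
with probability at least $1-e^{-t}$. For $t\ge1$ the right side is at most $5t\varsigma^2\operatorname{tr}M$. Apply this to $\epsilon^TH\epsilon$, using $\operatorname{tr}H\lesssim h^{-d}$. Apply it also to the partial sums of the Karhunen–Loève expansion of $Z-SZ$, and pass to the limit. ∎

## Appendix C. Proof of Theorem 2

We magnify the problem around a point $x$. Put
$$\pi_{n,x}=\frac1{nh^d}\sum_i\delta_{(x_i-x)/h},\qquad s_n(\omega)=\frac{ah^{2m}}{\varphi(\omega/h)},\qquad Q_{n,x}(g)=\int g^2d\pi_{n,x}+\int s_n|\mathcal Fg|^2d\bar\omega,$$
where $\delta_z$ is the point mass at $z$. By (C2), $s_n\asymp(h+|\omega|)^{2m}$. By (C3), $s_n\to|\omega|^{2m}$ pointwise as $h\to0$.

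Let $g_n(z)=h^dG_x(x+hz)$. A change of variables gives
$$Q_{n,x}(g_n,\phi)=\phi(0)\quad(\phi\in\mathcal N),\qquad k_n(x)=g_n(0),\qquad v_n(x)=\int g_n^2\,d\pi_{n,x}.\tag{9}$$
The first identity says that $1-\mathcal F(g_n\pi_{n,x})=s_n\mathcal Fg_n$. Since $Se_\xi(x)=e_\xi(x)\int e^{ih\xi\cdot z}g_n(z)\,d\pi_{n,x}(z)$, we obtain
$$b_n(x;A)=\int_A|1-\mathcal F(g_n\pi_{n,x})|^2\,h^{-2m_0}\psi(\omega/h)\,d\bar\omega=\int_A|W_n|^2\theta_n\,d\bar\omega,\tag{10}$$
where
$$W_n=s_n^{1/2}\mathcal Fg_n,\qquad \theta_n=s_nh^{-2m_0}\psi(\omega/h)\asymp(h+|\omega|)^{2m-2m_0}.$$

For $T\geq 1$, call $A$ *admissible* if it is an annulus $A_T=\{1/T\le|\omega|\le T\}$, or if $m\ge m_0$ and it is a ball $\{|\omega|\le T\}$. On such a set $\theta_n$ is bounded, so
$$b_n(x;A)\le C_Ak_n(x).\tag{11}$$

**Lemma 3 (Local limit).** *Let $h\to0$, and let $x$ depend on $n$ in any way. Suppose that $\pi_{n,x}\to p\,dz$ vaguely, for a constant $p\ge0$. If $p=0$, then $k_n(x)\to\infty$. If $p>0$, then for every admissible $A$,*
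$$v_n(x)\to\int\frac{p\,d\bar\omega}{(p+|\omega|^{2m})^2},\qquad b_n(x;A)\to a_0\int_A\frac{|\omega|^{4m-2m_0}}{(p+|\omega|^{2m})^2}\,d\bar\omega.\tag{12}$$

*Proof.* Write $\pi_n=\pi_{n,x}$ and $Q_n=Q_{n,x}$, and let $Q_*(g)=p\int g^2+|g|_m^2$. For $\phi\in C_c^\infty$ we have $Q_n(\phi)\to Q_*(\phi)$. If $p=0$, it follows that $\liminf k_n(x)\ge\phi(0)^2/|\phi|_m^2$. Dilating $\phi$ makes this ratio arbitrarily large, because $2m>d$.

Now let $p>0$, and define $g_*$ by $\mathcal Fg_*=(p+|\omega|^{2m})^{-1}$. It is the unique element of $\mathcal N$ with $Q_*(g_*,\phi)=\phi(0)$ for all $\phi\in C_c^\infty$.

*Step 1: Compactness.* Fix a ball $B$ centered at the origin. The masses $\pi_n(B)$ are bounded. On polynomials of degree less than $m$, the forms $\int_Bq^2d\pi_n$ converge to the positive definite form $p\int_Bq^2$. With $q$ as in (8), for large $n$ we therefore have
$$\|q\|_{H^m(B)}^2\le C\int_Bq^2d\pi_n\le C'\Big(\int g^2d\pi_n+|g|_m^2\Big).$$
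Hence $\|g\|_{H^m(B)}^2\le C''Q_n(g)$ for all $g\in\mathcal N$.

In particular, $Q_n(g_n)=g_n(0)\le CQ_n(g_n)^{1/2}$, so $Q_n(g_n)$ is bounded. By the compact Sobolev embedding, every subsequence has a further subsequence along which $g_n\to g$ locally uniformly and $W_n\to W$ weakly in $L_2$. Vague convergence gives $p\int g^2\le\liminf v_n(x)<\infty$.

*Step 2: Identification of the limit.* For $\phi\in C_c^\infty$ and an integer $l\ge m/2$,
$$\int g_n\,(-\Delta)^l\phi\,dz=\int W_n\,s_n^{-1/2}|\omega|^{2l}\,\overline{\mathcal F\phi}\,d\bar\omega.$$
By dominated convergence, $s_n^{-1/2}|\omega|^{2l}\mathcal F\phi\to|\omega|^{2l-m}\mathcal F\phi$ in $L_2$. Passing to the limit gives $|\omega|^{2l}\mathcal Fg=|\omega|^{2l-m}W$. Thus $W=|\omega|^m\mathcal Fg$, and $g\in\mathcal N$.

Similarly, $s_n^{1/2}\mathcal F\phi\to|\omega|^m\mathcal F\phi$ in $L_2$. We may therefore pass to the limit in (9), obtaining $Q_*(g,\phi)=\phi(0)$. So $g=g_*$, and the whole sequence converges.

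*Step 3: Convergence of norms.* We have
$$v_n(x)+\int|W_n|^2d\bar\omega=g_n(0)\longrightarrow g_*(0)=p\int g_*^2+|g_*|_m^2.$$
The lower limit of each term on the left is at least the corresponding term on the right. Hence both terms converge. This proves the first limit in (12), and shows that $W_n\to|\omega|^m\mathcal Fg_*$ strongly in $L_2$. The second limit follows from (10), since $\theta_n\to a_0|\omega|^{2m-2m_0}$ boundedly and almost everywhere on $A$. ∎

For $m>\nu$, the substitution $s=|\omega|^{2m}/p$ turns the integrals in (12), taken over $\mathbb R^d$, into beta integrals:
$$\int\frac{p\,d\bar\omega}{(p+|\omega|^{2m})^2}=\kappa_dL\Big(\frac d{2m}\Big)p^{\frac d{2m}-1},\qquad \int\frac{|\omega|^{4m-2m_0}d\bar\omega}{(p+|\omega|^{2m})^2}=\kappa_d\frac d{2\nu}L\Big(\frac\nu m\Big)p^{-\frac\nu m}.\tag{13}$$

**Convergence of the risk.** It suffices to prove (2) along a further subsequence of any given subsequence. Using countably many test functions in Definition 2, we may therefore assume that $\pi_{n,x}\to p(x)\,dz$ vaguely for almost every $x\in\Omega$. The change of scale from $h_n^*$ to $h$ does not affect this limit. Definition 1 shows that $p$ is bounded away from zero almost everywhere.

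By Lemma 1 and (11), the functions $v_n$ and $b_n(\cdot;A_T)$ are uniformly bounded on $\Omega$. So the limits (12) may be integrated over $\Omega$. For the remaining frequencies, Lemma 2 gives
$$\int_\Omega b_n(x;A_T^c)\,dx+\int b_n(x;A_T^c)\,dP_n(x)\lesssim(h+T^{-1})^{2m-2\nu}+T^{-2\nu}.\tag{14}$$
Let $n\to\infty$ and then $T\to\infty$. By (13), the integrals of the two terms of (6), divided by $r_n$, converge to $\mathsf B(\tau)$ and $\mathsf V(\tau)$ respectively.

**Convergence of the error.** Write $Z=Z_1+Z_2$, where $Z_1$ and $Z_2$ are independent, and $Z_1$ has spectral density $\psi(\xi)1\{h\xi\in A_T\}$. Let $U=Z_1-SZ_1-S\epsilon$, and let $\Sigma$ be its covariance operator in $L_2(\Omega)$.

Every $f$ in the unit ball of the reproducing kernel Hilbert space of $Z_1$ satisfies
$$\lambda\|f\|_\Phi^2\le\sup_{h\xi\in A_T}\frac{\lambda\psi(\xi)}{\varphi(\xi)}\le C_Th^{2m_0}\le\frac{C_T'}n.$$
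By (4) and Lemma 1, $\|f-Sf\|^2\lesssim C_T'/n$ for such $f$, and $\|Sv\|^2\lesssim|v|^2/n$ for all $v$. Hence $\|\Sigma\|_{\rm op}=O(1/n)$ for fixed $T$.

Now $\|U\|^2$ is a quadratic form in independent standardized variables with bounded fourth moments. Therefore
$$\operatorname{Var}\|U\|^2\lesssim\operatorname{tr}\Sigma^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma=O(r_n/n)=o(r_n^2).$$
By (14), $\limsup_n\mathbb E\|Z_2-SZ_2\|^2/r_n$ tends to zero as $T\to\infty$. Since $Z-\hat f_h=U+(Z_2-SZ_2)$, the triangle inequality completes the proof. ∎

## Appendix D. Proof of Theorem 3

It suffices to consider the best linear predictor, which is the conditional mean when the noise is Gaussian. So take $\Phi=\Psi$ and $\mu=\sigma^2$, that is, $h^{2m_0}=\sigma^2/(na_0)$. By (5), its mean squared error at $x$ is
$$\Psi(0)-r(x)^T(R+\sigma^2I)^{-1}r(x)=\frac{\sigma^2}{nh^d}k_n(x).\tag{15}$$
For every design and every continuous integrable $\eta$, a change of variables gives
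$$\int_\Omega\int|\eta|\,d\pi_{n,x}\,dx\le\int|\eta|.\tag{16}$$

Let $p_0=1/|\Omega|$, and define $u_n\in\mathcal N$ by $\mathcal Fu_n=(p_0+s_n)^{-1}$. This function does not depend on $x$. By (9),
$$k_n(x)=2u_n(0)-Q_{n,x}(u_n)+Q_{n,x}(u_n-g_n).$$
By (16) with $\eta=u_n^2$,
$$\int_\Omega Q_{n,x}(u_n)\,dx\le|\Omega|\int(p_0+s_n)|\mathcal Fu_n|^2d\bar\omega=|\Omega|u_n(0).$$
Consequently
$$\int_\Omega k_n\,dx\ge|\Omega|u_n(0)+\int_\Omega Q_{n,x}(u_n-g_n)\,dx.\tag{17}$$
Substituting $\omega=h\xi$ shows that $\sigma^2(nh^d)^{-1}|\Omega|u_n(0)=\mathcal R_n^*$. This proves (3).

Let $g_*$ be as in Lemma 3, with $p=p_0$ and $m=m_0$. Dominated convergence gives $\mathcal Fu_n\to\mathcal Fg_*$ in $L_1$, so $u_n\to g_*$ uniformly. Since $g_*(0)=\kappa_dp_0^{\alpha-1}\pi\alpha/\sin\pi\alpha$, we obtain $\mathcal R_n^*/r_n\to C_*$.

Suppose now that the risk is $(1+o(1))\mathcal R_n^*$. Then the last integral in (17) tends to zero. For $\phi\in C_c^\infty$, (9) and the definition of $u_n$ give
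$$Q_{n,x}(u_n-g_n,\phi)=\int u_n\phi\,d\pi_{n,x}-p_0\int u_n\phi.$$
The integrals $\int_\Omega Q_{n,x}(\phi)\,dx$ are bounded, by (16). By the Cauchy–Schwarz inequality, the last display therefore tends to zero in $L_1(\Omega)$. Using (16) again to replace $u_n$ by $g_*$, we find that
$$\int\eta\,d\pi_{n,x}\to p_0\int\eta\quad\text{in measure on }\Omega\tag{18}$$
for every $\eta$ of the form $g_*\phi$.

The function $g_*$ is positive on a ball around the origin. By (16) and uniform approximation, (18) holds for all continuous $\eta$ with compact support in that ball. Property (18) is preserved under translation of $\eta$, because translating $\eta$ by $z$ replaces $x$ by $x+hz$, and $|\Omega\,\triangle\,(\Omega+hz)|\to0$. A partition of unity extends (18) to all of $C_c(\mathbb R^d)$. Hence the scheme is equidistributed.

The converse is Theorem 2 with $m=m_0$, $p=p_0$ and $\tau^{2m_0}=\sigma^2/a_0$, for which $\mathsf B(\tau)+\mathsf V(\tau)=C_*$. ∎

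## Appendix E. Proof of Corollary 1

We first exclude bandwidths of the wrong order.

**Lemma 4.** *Let $m>\nu$ and $h_1\le1$. For every design, the following hold.*

1. *If $h\le h_1$, the variance term in (6) is at least its value at $h_1$.*
2. *If $h\ge h_1$, then $\mathcal R_n(h)\gtrsim h_1^{2\nu}$.*

*Proof.* The variance term equals $\sigma^2r(x)^T(R+\mu I)^{-2}r(x)$, which is nonincreasing in $\mu$. This proves part 1.

The quantity $\|Sv\|_\Phi^2=v^TR(R+\mu I)^{-2}v$ is also nonincreasing in $\mu$. Integrating Lemma 2, at bandwidth $h_1$, against $\psi$ therefore gives $\mathbb E\|SZ\|_\Phi^2\lesssim h_1^{2\nu-2m}$ for all $h\ge h_1$.

Fix a closed ball $B$ in the interior of $\Omega$. Let $\mathcal D$ be the difference operator of order $\lceil m\rceil$ in the first coordinate, with step $\ell=\varepsilon h_1$. Its symbol has modulus $|2\sin(\ell\xi_1/2)|^{\lceil m\rceil}$. Hence
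$$\mathbb E\|\mathcal DZ\|_{L_2(B)}^2\gtrsim\ell^{2\nu},\qquad \mathbb E\|\mathcal DSZ\|_{L_2(B)}^2\lesssim\ell^{2m}h_1^{2\nu-2m}=\varepsilon^{2m-2\nu}\ell^{2\nu}.$$
For a small fixed $\varepsilon$, all the translates of $B$ involved lie in $\Omega$, and
$$\mathcal R_n(h)\ge\mathbb E\|Z-SZ\|^2\gtrsim\mathbb E\|\mathcal D(Z-SZ)\|_{L_2(B)}^2\gtrsim h_1^{2\nu}.\qquad∎$$

By Lemma 4 and Appendix C, the normalized risk is asymptotically at least $cT^{2\nu}$ for $h\ge Th_n^*$, and at least $\mathsf V(1/T)$ for $h\le h_n^*/T$. Both bounds tend to infinity with $T$. Applying Theorem 2 along subsequences for the remaining bandwidths gives
$$\inf_h\mathcal R_n(h)/r_n\to\min_\tau\{\mathsf B(\tau)+\mathsf V(\tau)\}.$$
For $A_1,A_2>0$, the function $\frac d{2\nu}A_1\tau^{2\nu}+A_2\tau^{-d}$ has a unique minimizer, given by $\tau^{2m_0}=A_2/A_1$. Its minimum is $A_1^\alpha A_2^{1-\alpha}/(1-\alpha)$. Substitution yields $\min(\mathsf B+\mathsf V)=C_*\Lambda_mD_m(p)$.

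The function $L(u)=\Gamma(1+u)\Gamma(2-u)$ is strictly log-convex and symmetric about $1/2$. It satisfies $L(0)=L(1)=1$ and $L(1/2)=\pi/4$. Hence $\pi/4\le L<1$ on $(0,1)$, which gives the upper bounds and the limit in part 1. The bound $\Lambda_m\ge1$ follows from (3), applied to a grid.

For part 2, note that
$$\alpha\frac\nu m+(1-\alpha)\Big(1-\frac d{2m}\Big)=1-\alpha.$$
Hölder's inequality therefore gives $D_m(p)\ge|\Omega|^{\alpha-2}\int p^{\alpha-1}=D_{m_0}(p)$. Jensen's inequality and $\int p\le1$ give $D_{m_0}(p)\ge1$, with equality only for $p\equiv1/|\Omega|$. For that density, $D_m(p)=1$. ∎

## Appendix F. Proof of Theorem 4

Put $\gamma=1-d/(2m)$, so that $I_m(p)=\int_\Omega p^{-\gamma}$.

**Part 1.** As in Appendix C, we may assume vague convergence at almost every $x$. If $p=0$ on a set of positive measure, then (15), Lemma 3 and Fatou's lemma show that even the best linear predictor has normalized risk tending to infinity.

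Otherwise, fix $T$ and let $h_1=Th_n^*$. By Lemma 3, (13) and Fatou's lemma, the integrated variance term at $h_1$, divided by $r_n$, tends to infinity. Lemma 4 then gives $\liminf_n\inf_h\mathcal R_n(h)/r_n\ge cT^{2\nu}$. Let $T\to\infty$.

**Part 2.** We find an integrable majorant for $k_n$, and then control the high frequencies.

*Step 1: A bound for the population form.* Let $Q_p(g)=\int_\Omega g^2p+\lambda\|g\|_\Phi^2$. We use the Remez inequality (Brudnyi and Ganzburg, 1973) in the following form: if $E\subset B(0,1)$ and $|E|\ge c$, then polynomials $q$ of degree less than $m$ satisfy $\sup_{B(0,1)}q^2\le C\int_Eq^2$. Together with (8) and scaling, it gives
$$g(x)^2\lesssim r^{-d}\int_Eg^2+r^{2m-d}|g|_m^2\qquad\text{if }E\subset B(x,r),\ |E|\ge cr^d.$$

Let $x\in\Omega$, $\zeta>0$ and $r=h\zeta^{-1/(2m)}$. If $r\le1$ and $p\ge\zeta$ on at least half of $\Omega\cap B(x,r)$, we conclude that
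$$h^dg(x)^2\lesssim\zeta^{-\gamma}Q_p(g).\tag{19}$$
If $r>1$, then (19) holds without further conditions, since $g(x)^2\lesssim\|g\|_\Phi^2$ and $h^{d-2m}<\zeta^{-\gamma}$.

We make two choices of $\zeta$, each with a small constant $c$.

- Let $\mathcal M$ be the Hardy–Littlewood maximal function of $p^{-\gamma/2}1_\Omega$. It lies in $L_2$, because $I_m(p)<\infty$. Take $\zeta=c\mathcal M(x)^{-2/\gamma}$. By Markov's inequality, $|\{p<\zeta\}\cap\Omega\cap B(x,r)|\le c^{\gamma/2}|B(x,r)|$.
- Take $\zeta=ch^d$. Then $|\{p<\zeta\}\cap\Omega|\le\zeta^\gamma I_m(p)=cI_m(p)r^d$.

In both cases (19) applies. Hence
$$h^dg(x)^2\lesssim\min\{\mathcal M(x)^2,h^{-d\gamma}\}\,Q_p(g).\tag{20}$$

*Step 2: Transfer to the sample.* Oliveira (2010, Lemma 1) proves the following. If $\xi_i$ are i.i.d. vectors with $|\xi_i|^2\le M$ and $\|\mathbb E\,\xi_1\otimes\xi_1\|_{\rm op}\le1$, then
$$\mathbb P\Big(\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|_{\rm op}>\frac12\Big)\le Cn^2e^{-cn/M}.$$
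The constants are absolute, so the bound extends to separable Hilbert spaces.

Apply it in $(\mathcal N,Q_p)$ to the representers of evaluation at the $x_i$. By (20), we may take $M\asymp h^{-d(1+\gamma)}$. Since $2m_0>d(1+\gamma)$, the ratio $n/M$ grows like a positive power of $n$. By the Borel–Cantelli lemma, almost surely $Q_p\le2Q$ for all large $n$. Then (20) gives
$$v_n(x)\le k_n(x)\lesssim\mathcal M(x)^2,\qquad \mathcal M^2\in L_1(\Omega).\tag{21}$$

Since $p$ is bounded, Chernoff's bound over a grid of cubes of side $h$ also shows the following. Almost surely, for large $n$, every unit cube has $\pi_{n,x}$-mass at most $C$, uniformly in $x$.

*Step 3: High frequencies.* Let $J$ be a unit cube centered at $\omega_0$. Dominate its indicator by $Ce^{-|\omega-\omega_0|^2}$. The mass bound just obtained then gives
$$\int_J|\mathcal F(g_n\pi_{n,x})|^2d\omega\lesssim\iint e^{-|z-z'|^2/4}|g_n(z)g_n(z')|\,d\pi_{n,x}(z)\,d\pi_{n,x}(z')\lesssim v_n(x).$$
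Summing over cubes in (10), we obtain for large $T$
$$b_n(x;\{|\omega|>T\})\lesssim T^{-2\nu}\big(1+\mathcal M(x)^2\big).$$

The ball $\{|\omega|\le T\}$ is admissible, because $m\ge m_0$. By Example 2, Lemma 3, (11) and (21), dominated convergence applies to $v_n$ and to $b_n(\cdot;\{|\omega|\le T\})$. Letting $T\to\infty$ gives (2). The limit is finite because $\nu/m\le\gamma$. ∎

## Appendix G. Proof of Theorem 5

Let $F=(Z(x_i))_i$ and $p_0=1/|\Omega|$. Define
$$B(h)=\|(I-H)F\|_n^2,\qquad V(h)=\frac{\sigma^2}n\operatorname{tr}H^2,\qquad \rho=B+V,\qquad t(h)=\frac1n\operatorname{tr}H.$$
The function $B$ is nondecreasing, and $V$ is nonincreasing. Let $\tau_*$ be the minimizer of $\mathsf B+\mathsf V$.

**Step 1: The error at the design points.** We claim that, for fixed $\tau$,
$$B(\tau h_n^*)/r_n\to p_0\mathsf B(\tau)\ \text{ in probability},\qquad V(\tau h_n^*)/r_n\to p_0\mathsf V(\tau).\tag{22}$$
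The quantities $\mathbb EB$ and $V$ are the integrals of the two terms of (6) against $P_n$.

Pass to a subsequence as in Appendix C. By Egorov's theorem, there is a set $E\subset\Omega$, with $|\Omega\setminus E|$ arbitrarily small, on which $\pi_{n,x}\to p_0\,dz$ uniformly in a metric for the vague topology. Let $E_n$ be the $h$-neighborhood of $E$. Bounded translations preserve vague convergence to $p_0\,dz$. So Lemma 3 applies along every sequence of points from $E_n$, and (12) holds uniformly on $E_n$.

For a continuous probability density $\phi$ supported in the unit ball,
$$P_n(E_n)\ge\int_E\int\phi\,d\pi_{n,x}\,dx\longrightarrow p_0|E|,$$
which is arbitrarily close to one. Boundedness of $v_n$ and $b_n(\cdot;A_T)$, together with (14), now proves (22) in expectation. The variance argument of Appendix C applies with $\|\cdot\|_n$ in place of $\|\cdot\|$ and without the noise term. This gives convergence in probability.

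**Step 2: $t\asymp V\asymp(nh^d)^{-1}$ on the search interval.** Lemma 1 gives $V\lesssim t\lesssim(nh^d)^{-1}$. For the lower bound, choose $N\gtrsim h^{-d}$ disjoint balls $B(z_j,h)$ with centers in $\Omega$. Take $\phi\in C_c^\infty(B(0,1))$ equal to one on $B(0,1/2)$. For $g=\sum_jc_j\phi((\cdot-z_j)/h)$, Definition 1 and interpolation between integer Sobolev norms give
$$\|g\|_n^2\gtrsim h^d\sum_jc_j^2\gtrsim\lambda\|g\|_\Phi^2.$$
The nonzero eigenvalues of $H$ are those of the form $\|\cdot\|_n^2$ relative to $Q$. By the min–max principle, at least $N$ of them are bounded away from zero. Hence $V\gtrsim(nh^d)^{-1}$.

**Step 3: The selected bandwidth.** Expanding the square gives
$$\|(I-H)Y\|_n^2=\|\epsilon\|_n^2+\rho-2\sigma^2t+\Xi,$$
where
$$\Xi=\frac2nF^T(I-H)^2\epsilon-\frac1n\Big(\epsilon^T(2H-H^2)\epsilon-\sigma^2\operatorname{tr}(2H-H^2)\Big).$$
Since $h\,\partial_hH=-2mH(I-H)$, the variance bounds for linear and quadratic forms give
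$$\mathbb E\big[\Xi^2+(h\,\partial_h\Xi)^2\mid Z\big]\lesssim\rho/n.$$

The function $\rho$ changes by a bounded factor when $h$ doubles. Apply the one-dimensional Sobolev inequality, in the variable $\log h$, on each of the $O(\log n)$ dyadic intervals. This gives
$$\mathbb E\big[\sup_h\Xi^2/\rho\mid Z\big]\lesssim\frac{\log n}n.$$
By monotonicity and (22), $\inf_h\rho\ge\min\{B(h_n^*),V(h_n^*)\}\ge cr_n$ with probability tending to one. Since $nr_n=n^\alpha$, we conclude that $\sup_h|\Xi|/\rho\to0$ in probability.

By Step 2, $t\lesssim\rho$ and $\sup_ht\to0$. Also $\|\epsilon\|_n^2\to\sigma^2$ in probability. Therefore, uniformly on the search interval,
$$\mathrm{GCV}(h)-\|\epsilon\|_n^2=\frac{\rho+\Xi+2t(\|\epsilon\|_n^2-\sigma^2)-t^2\|\epsilon\|_n^2}{(1-t)^2}=(1+o_{\mathbb P}(1))\rho(h).$$
This interval contains $\tau_*h_n^*$ for large $n$, so $\rho(\hat h)\le(1+o_{\mathbb P}(1))\rho(\tau_*h_n^*)$.

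By monotonicity, (22) holds locally uniformly in $\tau$. Monotonicity also excludes very large and very small values of $\hat h/h_n^*$, because $\mathsf B(\infty)=\mathsf V(0+)=\infty$. Since the minimizer $\tau_*$ is unique, $\hat h/h_n^*\to\tau_*$ in probability.

**Step 4: The error at the selected bandwidth.** We have $h\,\partial_h\hat f_h=-2mS(I-H)Y$. By (4) and Lemma 1,
$$\|h\,\partial_h\hat f_h\|^2\lesssim B(h)+\frac1n\epsilon^TH\epsilon.$$
Both terms are monotone in $h$, so their sum is $O_{\mathbb P}(r_n)$ uniformly for $h/h_n^*\in[\tau_*/2,2\tau_*]$. Integrating in $\log h$ and using Step 3 gives
$$\|\hat f_{\hat h}-\hat f_{\tau_*h_n^*}\|^2=o_{\mathbb P}(r_n).$$
By Theorem 2 and Appendix E, $\|Z-\hat f_{\tau_*h_n^*}\|^2/r_n\to C_*\Lambda_m$ in probability. The result follows, since $\mathcal R_n^*/r_n\to C_*$. ∎
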